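# Exact Characterizations of Sound and Complete Abstractions for Generalized Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sound abstractions turn solutions of an abstract problem into solutions of a whole family of planning problems. Cui, Kuang and Liu proposed a proof-theoretic characterization of sound abstractions and derived a first-order sufficient condition for deterministic actions with loop-free refinements. They left the case of complete abstractions open. In this paper, we first show that the conditions of their characterization do not imply soundness. We give exact second-order characterizations of both soundness and completeness, for finite action theories that share their objects and rigid symbols. Then, for problems with finite instances and fairness-type constraints, we give first-order conditions that are necessary and sufficient, relative to validity over finite domains with arithmetic. Nondeterministic actions and loops are allowed. Finally, we prove that on unordered objects the earlier characterization cannot be repaired with the constructs it uses. Over arbitrary domains, soundness is $\Pi^1_2$-complete without constraints and $\Pi^2_1$-complete with first-order constraints, and completeness is equivalent to full second-order validity.

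## 1 Introduction

Generalized planning asks for one plan that solves every member of a family of planning instances. The family is usually infinite, so correctness cannot be established by testing. A common approach is to solve a small high-level (HL) problem, such as a qualitative numerical planning (QNP) problem [Srivastava et al., 2011], and to refine its solution to the low-level (LL) problem [Bonet and Geffner, 2018]. This is justified when the abstraction is sound.

Banihashemi et al. [2017] defined sound and complete abstractions of situation calculus theories through bisimulation, and characterized soundness by entailments from the LL theory. Cui et al. [2021] extended the framework to generalized planning. They added nondeterministic actions and trajectory constraints, and replaced the bisimulation by a simulation and a separate back-simulation. The main theorem of Cui et al. [2022] states that soundness in this framework is equivalent to eight entailments. From it they derived a first-order sufficient condition for deterministic actions with loop-free refinements. They also reported that they could not obtain a proof-theoretic characterization of completeness. Our references to their theorem are to this 2022 version.

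Later work has mostly treated narrower settings. The verification method of Cui et al. [2023] uses a sufficient condition for deterministic actions. Banihashemi et al. [2023] handle nondeterministic actions through bisimulation, and Dong et al. [2025] construct bisimulation-based abstractions without trajectory constraints. De Giacomo et al. [2024] use temporal constraints with a simulation in one direction. For completeness, the general criterion of Banihashemi et al. [2024] quantifies over models, and Fang et al. [2025] use forgetting under the assumption that the abstraction is already sound. Both criteria concern bisimulation without constraints.

In this paper, we treat the framework with nondeterminism, loops and constraints, under the conventions of Section 2.

- We give counterexamples to the theorem of Cui et al. [2022] and prove an exact characterization of soundness (Theorem 1). The same argument characterizes completeness (Theorem 2).
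- For finite instances and fairness-type constraints, we give first-order conditions that are necessary as well as sufficient, relative to validity over finite domains with arithmetic (Theorem 3 and Corollary 1). Theorem 3 also covers the bisimulation variant of soundness.
- We show that no finite list of conditions of the earlier kind characterizes soundness, even on finite unordered instances and with counting and transitive closure (Theorem 4).
- We determine the exact degrees of undecidability of soundness and completeness over arbitrary domains (Theorem 5).

## 2 Preliminaries

### 2.1 Situation Calculus and Golog

We use the situation calculus [Reiter, 2001] as extended by Cui et al. [2021]. Its sorts are objects, natural numbers, actions, situations and histories. Numbers are standard and come with $+$ and $\times$. Histories are all infinite action sequences. Second-order quantifiers have their standard semantics.

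Objects and numbers are called *data*. A *state formula* is a situation-suppressed first-order formula over data. It may contain transitive closure ($TC$) and terms $\#\vec y.\varphi$ that count tuples of objects. Such a term is $0$ if infinitely many tuples qualify. We write $\varphi[s]$ for $\varphi$ evaluated in situation $s$.

Basic action theories $\mathcal D$ are finite and have a finite vocabulary. Fluents and actions take data as arguments, and every action is an instance of an action function. The initial knowledge base is $I[S_0]$ for a state sentence $I$. Once the action function is fixed, the right-hand sides of precondition and successor state axioms are state formulas. Those for functional fluents define exactly one value in every state.

A *base* is an object domain with an interpretation of the rigid symbols. A *state* is an interpretation of the fluents over a base. A model of $\mathcal D$ is thus determined, up to isomorphism, by a base and an initial state satisfying $I$.

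Golog programs [Levesque et al., 1997] are given by
$$\delta ::= \alpha \mid \varphi? \mid \delta_1;\delta_2 \mid (\delta_1|\delta_2) \mid \pi x.\delta \mid \delta^*.$$
$Do(\delta,s,s')$ says that some complete execution of $\delta$ leads from $s$ to $s'$. $Term(\delta,s,C)$ says that no execution of $\delta$ from $s$ performs infinitely many actions and yields a history satisfying $C$.

### 2.2 Regression and Its Extensions

For a loop-free program $\delta$, we write $\langle\delta\rangle\varphi$ for the existentially extended regression used by Cui et al. [2022]. For an action $\alpha$, it is Reiter's regression of $Poss(\alpha,s)\land\varphi[do(\alpha,s)]$. The other cases are
$$\langle\psi?\rangle\varphi=\psi\land\varphi,\qquad \langle\delta_1;\delta_2\rangle\varphi=\langle\delta_1\rangle\langle\delta_2\rangle\varphi,$$
$$\langle\delta_1|\delta_2\rangle\varphi=\langle\delta_1\rangle\varphi\lor\langle\delta_2\rangle\varphi,\qquad \langle\pi x.\delta\rangle\varphi=\exists x.\langle\delta\rangle\varphi,$$
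where $x$ is not free in $\varphi$. The result is a state formula, and the action axioms entail
$$(\langle\delta\rangle\varphi)[s]\equiv\exists s'.\,Do(\delta,s,s')\land\varphi[s'].\tag{1}$$
The universal extension is $[\delta]\varphi=\neg\langle\delta\rangle\neg\varphi$.

### 2.3 Generalized Planning Abstraction Framework

A generalized planning problem is a triple $\mathcal G=\langle\mathcal D,C,G\rangle$. The trajectory constraint $C$ is a formula with one free history variable, and the goal $G$ is a state sentence. Subscripts $h$ and $l$ mark the two levels.

Each HL action has the form $A(\vec x)\doteq\pi\vec u.A_d(\vec x,\vec u)$, where $A_d$ is primitive and the *outcome* $\vec u$ may be empty. We write $\Pi_A(\vec x,\vec u)$ for the precondition of $A_d(\vec x,\vec u)$. We write $\phi_{P,A}(\vec y,\vec x,\vec u)$ and $\psi_{f,A}(\vec y,z,\vec x,\vec u)$ for the right-hand sides of the successor state axioms of $P$ and $f$ under this action.

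A *refinement mapping* $m$ sends each $A(\vec x)$ to an LL program, each HL relational fluent to an LL state formula, and each HL functional fluent to an LL term. It extends to state formulas by substitution. Since $m$ does not translate rigid symbols, the two levels share them, and models that are compared have the same base.

Situations $s_h$ and $s_l$ are *$m$-isomorphic*, written $s_h\sim_m s_l$, if each HL fluent has in $s_h$ the interpretation that its image has in $s_l$. In that case $\varphi[s_h]$ and $m(\varphi)[s_l]$ are equivalent for every HL state formula $\varphi$. We put
$$anyllps\doteq(|_A\,\pi\vec x.\,m(A(\vec x)))^*,\qquad Reach(s)\doteq Do(anyllps,S_0,s),$$
$$\psi_T(s)\doteq\textstyle\bigwedge_A\forall\vec x.\,Term(m(A(\vec x)),s,C_l).$$

Let $\sigma=\sigma_0\sigma_1\cdots$ be an infinite sequence of ground HL actions $A(\vec x)$. The formula $Gen_l(\sigma)$ says that there are situations $t_0=S_0,t_1,\dots$ with $Do(m(\sigma_i),t_i,t_{i+1})$ for all $i$, whose limit is an infinite history satisfying $C_l$. The formula $Gen_h(\sigma)$ says the same at the high level, with $\sigma_i$ and $C_h$. Sequences are represented by second-order function variables on the numbers.

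**Definition 1.** Let $B$ relate situations of $M_h$ to situations of $M_l$. Suppose that $B$ contains the pair of initial situations, and that each $\langle s_h,s_l\rangle\in B$ satisfies $s_h\sim_m s_l$ and $\psi_T(s_l)$.

- $B$ is an *$m$-simulation* if $\forall\sigma.\,Gen_l(\sigma)\supset Gen_h(\sigma)$ holds and, whenever $\langle s_h,s_l\rangle\in B$ and $Do(m(A(\vec x)),s_l,s_l')$, some $s_h'$ satisfies $Do(A(\vec x),s_h,s_h')$ and $\langle s_h',s_l'\rangle\in B$.
- $B$ is an *$m$-back-simulation* if $\forall\sigma.\,Gen_h(\sigma)\supset Gen_l(\sigma)$ holds and, whenever $\langle s_h,s_l\rangle\in B$ and $Do(A(\vec x),s_h,s_h')$, some $s_l'$ satisfies $Do(m(A(\vec x)),s_l,s_l')$ and $\langle s_h',s_l'\rangle\in B$.

We say that $B$ *respects* an LL state sentence $\gamma$ if $\gamma[s_l]$ holds for all $\langle s_h,s_l\rangle\in B$. Let $\gamma_{snd}\doteq m(G_h)\supset G_l$ and $\gamma_{cmp}\doteq G_l\supset m(G_h)$.

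**Definition 2.** $\mathcal G_h$ is a *sound $m$-abstraction* of $\mathcal G_l$ if every model of $\mathcal D_l$ has an $m$-simulation with some model of $\mathcal D_h$ and an $m$-back-simulation with some model of $\mathcal D_h$, both respecting $\gamma_{snd}$. It is a *complete $m$-abstraction* if every model of $\mathcal D_h$ has an $m$-simulation with some model of $\mathcal D_l$ and an $m$-back-simulation with some model of $\mathcal D_l$, both respecting $\gamma_{cmp}$.

The *bisimulation variant* of soundness requires one relation to serve in both roles.

## 3 Proof-Theoretic Characterization

In this section, we show why a new characterization is needed, and then characterize sound and complete abstractions.

Six of the eight conditions of Cui et al. [2022] concern the initial situation, goals, termination, and the preconditions and effects of refinements that do occur. The other two say the following.

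- Their Item 3: if the mapped precondition of $A(\vec x)$ holds after some refinement of an HL action sequence, then $m(A(\vec x))$ is executable after *some* refinement of the same sequence.
- Their Item 7: *some* infinite execution of $anyllps$ satisfies $C_l$ iff *some* infinite execution satisfies the mapped $C_h$.

**Example 1.** Goals and constraints are $\top$ unless stated otherwise, and $m$ is the identity on symbols that occur at both levels.

(a) At the high level, $p$ is initially false. Action $a$ requires $\neg p$ and makes $p$ true. Actions $b$ and $c$ require $p$ and make it false. The low level is the same, except that $b$ also requires $q_b$, $c$ also requires $q_c$, and $a$ is replaced by two variants. Variant $a_1$ makes $q_b$ true and $q_c$ false, and $a_2$ does the opposite. Let $m(a)=a_1|a_2$. All eight conditions hold, since $a_1$ enables $b$ and $a_2$ enables $c$. But a back-simulation must answer $a$ by a single situation that enables both, and there is none. This is the familiar difference between trace inclusion and simulation [Milner, 1989].

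(b) An HL coin toss makes $p$ true or false according to its outcome, and its refinement always makes $p$ true. Both are always possible. All eight conditions hold, but the second outcome cannot be matched.

(c) Both levels have two actions $a,b$ that are always possible and have no effects. $C_l$ forbids $b$, and $C_h$ forbids $a$. All eight conditions hold, but $a^\omega$ satisfies $Gen_l$ and not $Gen_h$.

So none of the three abstractions is sound.

We now introduce some abbreviations. The first says that the change from $s$ to $s'$ matches a possible HL action with outcome $\vec u$:
$$\begin{aligned}Step_A(\vec x,\vec u,s,s')\doteq{}& m(\Pi_A(\vec x,\vec u))[s]\\ &\land\textstyle\bigwedge_P\forall\vec y.\big(m(P(\vec y))[s']\equiv m(\phi_{P,A}(\vec y,\vec x,\vec u))[s]\big)\\ &\land\textstyle\bigwedge_f\forall\vec y,z.\big(m(f(\vec y)=z)[s']\equiv m(\psi_{f,A}(\vec y,z,\vec x,\vec u))[s]\big).\end{aligned}$$
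The next two say that every refinement from $s$ is legal, and that every possible HL outcome can be answered inside a set $W$ of situations:
$$Leg(s)\doteq\textstyle\bigwedge_A\forall\vec x,s'.\,Do(m(A(\vec x)),s,s')\supset\exists\vec u.\,Step_A(\vec x,\vec u,s,s'),$$
$$\begin{aligned}Ans(W,s)\doteq\textstyle\bigwedge_A\forall\vec x,\vec u.\;&m(\Pi_A(\vec x,\vec u))[s]\supset\\&\exists s'.\,Do(m(A(\vec x)),s,s')\land Step_A(\vec x,\vec u,s,s')\land W(s').\end{aligned}$$
Finally, let
$$Fwd(\gamma)\doteq\forall s.\,Reach(s)\supset\psi_T(s)\land\gamma[s]\land Leg(s),$$
$$Back(\gamma)\doteq\exists W.\,W(S_0)\land\forall s.\,\big(W(s)\supset\psi_T(s)\land\gamma[s]\land Ans(W,s)\big).$$

**Lemma 1.** *Let $M_h$ and $M_l$ have $m$-isomorphic initial situations.*

*(a) There is an $m$-simulation respecting $\gamma$ iff $Fwd(\gamma)$ and $\forall\sigma.\,Gen_l(\sigma)\supset Gen_h(\sigma)$ hold.*

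*(b) There is an $m$-back-simulation respecting $\gamma$ iff $Back(\gamma)$ and $\forall\sigma.\,Gen_h(\sigma)\supset Gen_l(\sigma)$ hold.*

*Proof.* If $s_h\sim_m s$, the HL action axioms give
$$Step_A(\vec x,\vec u,s,s')\iff Poss(A_d(\vec x,\vec u),s_h)\ \text{ and }\ do(A_d(\vec x,\vec u),s_h)\sim_m s'.\tag{2}$$
The conditions on $\sigma$ occur on both sides of each claim, so we consider the remaining conditions.

(a) Let $B$ be such a simulation. By induction on the number of refinements executed, every $s$ with $Reach(s)$ is $B$-related to some $s_h$. Hence $\psi_T(s)$ and $\gamma[s]$ hold. Each refinement from $s$ is matched by an HL step to an $m$-isomorphic situation, so (2) gives $Leg(s)$. Conversely, if $Fwd(\gamma)$ holds, then by (2) the relation $\{\langle s_h,s\rangle: s_h\sim_m s,\ Reach(s)\}$ is such a simulation.

(b) Let $B$ be such a back-simulation, and let $W$ be its set of LL components. Take $\langle s_h,s\rangle\in B$ with $m(\Pi_A(\vec x,\vec u))[s]$. Then $A_d(\vec x,\vec u)$ is possible in $s_h$, and $B$ matches this step by some $s'\in W$. By (2), $s'$ is an answer as required by $Ans(W,s)$. Conversely, if $W$ witnesses $Back(\gamma)$, then by (2) the relation $\{\langle s_h,s\rangle: s_h\sim_m s,\ W(s)\}$ is such a back-simulation. ∎

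To accommodate arbitrary constraints, we use a joint language in which each level has its own actions, situations and histories. Let $\mathcal D_h^-$ be $\mathcal D_h$ without its initial knowledge base. Let $Iso$ be the sentence saying that the two initial situations are $m$-isomorphic. Every model of $\mathcal D_l$ has, up to isomorphism, exactly one expansion satisfying $\mathcal D_h^-\cup\{Iso\}$.

In the following theorem, Items 1–3 follow the pattern of Banihashemi et al. [2017] and Cui et al. [2022]. Unlike the latter, Item 3 requires a single outcome to account for the precondition and all effects. Item 4 says that the low level can keep answering HL actions. Item 5 compares the constraints one action sequence at a time.

**Theorem 1 (Sound abstraction).** *$\mathcal G_h$ is a sound $m$-abstraction of $\mathcal G_l$ iff the following hold:*

1. $\mathcal D_l\models m(I_h)[S_0]$;
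2. $\mathcal D_l\models\forall s.\,Reach(s)\supset\psi_T(s)\land\gamma_{snd}[s]$;
3. $\mathcal D_l\models\forall s.\,Reach(s)\supset Leg(s)$;
4. $\mathcal D_l\models\exists W.\,W(S_0)\land\forall s.\,(W(s)\supset Ans(W,s))$;
5. $\mathcal D_l\cup\mathcal D_h^-\cup\{Iso\}\models\forall\sigma.\,Gen_l(\sigma)\equiv Gen_h(\sigma)$.

*The bisimulation variant is characterized by fixing $W=Reach$ in Item 4.*

*Proof.* Fix $M_l\models\mathcal D_l$, and let $M_h$ be the HL part of its expansion. Any HL model related to $M_l$ as in Definition 1 has the base and the initial state of $M_h$, and so is isomorphic to $M_h$.

**Only-if direction.** Both HL models in Definition 2 can be taken to be $M_h$. Hence $M_h\models I_h[S_0]$, which gives Item 1. Lemma 1 gives Items 2–5.

**If direction.** By Item 1, $M_h\models\mathcal D_h$. Items 2 and 3 give $Fwd(\gamma_{snd})$. Let $W$ witness Item 4. Answers from reachable situations are reachable, so by Item 2 the set $W\cap Reach$ witnesses $Back(\gamma_{snd})$. Item 5 and Lemma 1 now give both relations.

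If $W=Reach$, the two relations constructed in Lemma 1 coincide. Conversely, a relation that serves in both roles relates every reachable $s$ to an HL situation, and then (2) gives $Ans(Reach,s)$. ∎

The proof treats each base separately, so the theorem remains true over any class of bases.

**Example 1 cont'd.** Cases (a) and (b) violate Item 4, and case (c) violates Item 5. In (a), add to $m(a)$ a third variant that makes both $q_b$ and $q_c$ true. The abstraction is now sound, with $W$ defined by $p\supset q_b\land q_c$. It is not sound in the bisimulation variant, because $a_1$ still disables $c$.

We turn to completeness. Let $\mathcal S_l$ be the axioms that fix the LL sorts of actions, situations and histories. They say nothing about fluents or preconditions. Let $\vec X$ list the LL fluents and the LL predicate $Poss$, regarded as second-order variables. We identify $\mathcal D_l$ with the conjunction of its axioms. Quantifying over $\vec X$ is a form of forgetting, as in [Fang et al., 2025], but soundness is not assumed here.

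**Theorem 2 (Complete abstraction).** *$\mathcal G_h$ is a complete $m$-abstraction of $\mathcal G_l$ iff the following hold:*

1. $\mathcal D_h\cup\mathcal S_l\models\exists\vec X.\ \mathcal D_l\land Iso\land Fwd(\gamma_{cmp})\land\forall\sigma.(Gen_l(\sigma)\supset Gen_h(\sigma))$;
2. $\mathcal D_h\cup\mathcal S_l\models\exists\vec X.\ \mathcal D_l\land Iso\land Back(\gamma_{cmp})\land\forall\sigma.(Gen_h(\sigma)\supset Gen_l(\sigma))$.

*Proof.* Each $M_h\models\mathcal D_h$ extends to the sorts fixed by $\mathcal S_l$ in one way, up to isomorphism. The values of $\vec X$ that satisfy $\mathcal D_l\land Iso$ are exactly the LL models over the same base whose initial situation is $m$-isomorphic to that of $M_h$. By Lemma 1, the two sentences say that one such model admits the required simulation and that one admits the required back-simulation. ∎

## 4 Implementation Theory

In this section, we remove situations, histories and second-order quantifiers from Theorem 1 without losing necessity. We make three assumptions.

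**(F1)** Only bases with finitely many objects are considered, and they carry a rigid injection $\mu$ from objects to numbers, as in [Fang et al., 2025]. Every finite base can be given such a $\mu$. There is no bound on the number of objects.

**(F2)** The arguments of fluents, of non-arithmetic rigid symbols and of HL actions $A(\vec x)$ are objects. So are the values of LL functional fluents. Thus each base has finitely many LL states. HL functional fluents and outcomes may be numeric.

**(F3)** Each constraint is a first-order sentence over the rigid symbols and finitely many predicates $Inf_j(\vec z)$ on objects. Here $Inf_j(\vec z)$ means that infinitely many steps of the history satisfy a given formula $p_j(\vec z,a)$ about the action $a$ and the current state. We call $(j,\vec z)$ an *event* of each step that satisfies this formula.

Assumption (F3) covers $\top$ and fairness for each ground action with object-valued outcomes. It also covers the QNP constraints of Bonet et al. [2017]: a variable that is decreased infinitely often and increased only finitely often is zero infinitely often.

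We call a state formula *valid* if it holds for all values of its free variables, in all states over all bases satisfying (F1).

We first extend regression to loops, adapting the method of Cook [1978] and Harel [1979]. To regress $\varphi$ through $\delta^*$, choose a state formula $V(k)$, called an *annotation*. Put $\langle\delta^*\rangle\varphi\doteq\exists k.V(k)$, with the *side conditions*
$$V(0)\equiv\varphi,\qquad V(k+1)\equiv\langle\delta\rangle V(k).$$
The annotation may mention the free variables of $\delta$ and $\varphi$. Loops inside $\delta$ are annotated in turn, so there are finitely many side conditions.

Identify each object $x$ with its rank $\#y.\,\mu(y)<\mu(x)$. A base with a state is then a finite list of finite tables of numbers, which we code by one number $e$. A property of bases, states and data is *arithmetical* if it is definable in $(\mathbb N,+,\times)$ under this coding.

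**Lemma 2.** *(a) State formulas define exactly the arithmetical properties, effectively in both directions. (b) If the side conditions are valid, then (1) holds. (c) Annotations with valid side conditions can be computed.*

*Proof.* (a) Object quantifiers become bounded number quantifiers, and atoms become table look-ups. Transitive closure and counting are expressed with codes of finite sequences. Conversely, a state formula $Code(e)$ can say that $e$ records the number of objects and the correct entry for every symbol and tuple. A property $Q$ is then defined by $\exists e.\,Code(e)\land Q(e)$, with ranks in place of object parameters.

(b) Use induction on $\delta$. For a loop, induction on $k$ shows that $V(k)$ holds iff some $k$ iterations of the body end in a state satisfying $\varphi$.

(c) By induction on $\delta$, using codes of finite sequences, the relation "$k$ iterations of $\delta$ can lead from $e$ to $e'$" is arithmetical. By (a), a formula with the meaning of $V(k)$ described in (b) can be computed. ∎

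Next we replace infinite histories by finite cycles, using the state-recording idea of Biere et al. [2002]. We add the following auxiliary symbols to each level.

- An action $mark$, and a copy $F^0$ of each original fluent $F$. Only $mark$ changes $F^0$, by setting it to $F$.
- Fluents $Moved$ and $Seen_j(\vec z)$, which $mark$ makes false. Each original action makes $Moved$ true and adds the events of its step to the $Seen_j$.
- A numeric fluent $r$, changed only by an action $set(k)$ that assigns $k$ to it.

The new actions are always possible and have no other effects. Lemma 2 also applies to the extended vocabulary. For a level with constraint $C$, let
$$Cyc\doteq Moved\land\textstyle\bigwedge_F(F=F^0)\land C',$$
where $F=F^0$ means agreement on all arguments and $C'$ is $C$ with each $Inf_j$ replaced by $Seen_j$.

Code finite words of ground HL actions by bijective numeration, with $0$ for the empty word. Let the state formula $Head_A(c,\vec x,k)$ say that word $c$ is $A(\vec x)$ followed by word $k$. Define
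$$Play_l(c)\doteq set(c);\big(|_A\,\pi\vec x,k.\,Head_A(r,\vec x,k)?;\,m(A(\vec x));\,set(k)\big)^*;(r=0)?,$$
$$Lasso_l(c,d)\doteq Play_l(c);\,Play_l(d)^*;\,mark;\,Play_l(d)^*.$$
The HL programs $Play_h$ and $Lasso_h$ use $A(\vec x)$ in place of $m(A(\vec x))$. For termination, define
$$Div(\alpha)=Div(\varphi?)=\bot?,\qquad Div(\delta_1;\delta_2)=Div(\delta_1)\,|\,(\delta_1;Div(\delta_2)),$$
$$Div(\delta_1|\delta_2)=Div(\delta_1)\,|\,Div(\delta_2),\qquad Div(\pi x.\delta)=\pi x.Div(\delta),$$
$$Div(\delta^*)=\delta^*;\big(Div(\delta)\,|\,(mark;\delta^*)\big).$$

**Lemma 3.** *Consider a model, at either level, in which finitely many states of the original fluents are reachable.*

*(a) Let $c,d$ code words $v,w$. Then $\langle Lasso(c,d)\rangle Cyc$ holds in $S_0$ iff $w$ is nonempty and $Gen(vw^\omega)$ holds.*

*(b) At the low level, $Term(\delta,s,C_l)$ holds iff $\neg\langle Div(\delta)\rangle Cyc_l$ holds in $s$.*

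*(c) The set $\{\sigma:Gen(\sigma)\}$ is $\omega$-regular.*

*In (a) and (b), the side conditions are assumed valid, and the starting values of the auxiliary fluents are irrelevant.*

*Proof.* Suppose that a segment following $mark$ ends with $Cyc$ true. It performs an original action and returns to the same state, so it can be repeated forever. The events that then occur infinitely often are those recorded in the $Seen_j$. Hence the resulting history, with auxiliary actions erased, satisfies $C$.

Conversely, take a history satisfying $C$ and an unbounded sequence of cut points on it. There are finitely many events, so from some point on only the recurring events occur. Infinitely many later cut points carry the same state. Choose two of them far enough apart to enclose an action and every recurring event. If $mark$ is performed at the first, then $Cyc$ holds at the second.

For (a), cut after each copy of $w$. If $w$ is empty, $Moved$ stays false after $mark$.

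For (b), induction on $\delta$ shows that an infinite execution eventually consists of infinitely many complete iterations of one loop, with the enclosing $\pi$-variables fixed. Cut between these iterations. The executions of $Div(\delta)$ are exactly those that follow $\delta$ to some loop, iterate it, perform $mark$, and iterate it further.

For (c), take an automaton whose states are the reachable states. Its alphabet is the finite set of ground HL actions. Each execution of $A(\vec x)$, or of $m(A(\vec x))$ at the low level, gives a transition labelled $A(\vec x)$. Tag this transition with the events of the execution and with whether it performs an action. There are finitely many tags. Whether a run yields an infinite history satisfying $C$ depends only on which tags recur, and this is a Muller condition. ∎

Let $Step^0_A(\vec x,\vec u)$ be the state formula obtained from $Step_A$ by reading fluents at $s$ as the copies $F^0$, and fluents at $s'$ as the current ones. We let $m$ leave the auxiliary HL fluents unchanged.

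In the next theorem, Condition 2 checks goals, termination and effects. Condition 3 checks that $W$ can be maintained, and Condition 4 checks the constraints.

**Theorem 3.** *Assume (F1)–(F3). Then $\mathcal G_h$ is a sound $m$-abstraction of $\mathcal G_l$ iff there are a state sentence $W$ over the original LL vocabulary and annotations such that the side conditions and the following formulas are valid:*

1. $I_l\supset m(I_h)\land W$;
2. $I_l\supset[anyllps]\Big(\gamma_{snd}\land\bigwedge_A\forall\vec x.\big(\neg\langle Div(m(A(\vec x)))\rangle Cyc_l\land[mark;m(A(\vec x))]\exists\vec u.Step^0_A(\vec x,\vec u)\big)\Big)$;
3. $W\land m(\Pi_A(\vec x,\vec u))\supset\langle mark;m(A(\vec x))\rangle(Step^0_A(\vec x,\vec u)\land W)$, *for each $A$*;
4. $I_l\supset\forall c,d.\big(\langle Lasso_l(c,d)\rangle Cyc_l\equiv m(\langle Lasso_h(c,d)\rangle Cyc_h)\big)$.

*One can compute, independently of $I_l$ and $I_h$, a sentence $W$ and annotations that work whenever any do. The bisimulation variant is characterized by taking $W=\top$ and replacing each formula $\chi$ of Condition 3 by $I_l\supset[anyllps]\forall\vec x,\vec u.\chi$.*

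*Proof.* We start with two equivalences, which hold for any annotations with valid side conditions.

First, by Lemmas 2(b) and 3(b), Items 1–3 of Theorem 1 hold iff $I_l\supset m(I_h)$ and Condition 2 are valid.

Second, if Item 4 holds, then Item 5 holds iff Condition 4 is valid. Indeed, by Item 4 and (2), each reachable HL situation is $m$-isomorphic to an LL situation. So finitely many HL states are reachable, and Lemma 3 applies at both levels. The symmetric difference of two $\omega$-regular languages is $\omega$-regular, and every nonempty $\omega$-regular language contains a word $vw^\omega$ [Büchi, 1962]. Hence $Gen_l$ and $Gen_h$ agree iff they agree on such words. By Lemma 3(a) and $Iso$, this is Condition 4.

**If direction.** By Conditions 1 and 3, the set $\{s:W[s]\}$ witnesses Item 4. The two equivalences give the other items.

**Only-if direction.** Call a set of LL states *closed* if every possible HL outcome at one of its states has an answer ending in the set. Answers depend only on states, so Item 4 holds in a model iff its initial state lies in a closed set. A base has finitely many LL states, so a set of them is coded by a number. Membership in some closed set is therefore arithmetical, and by Lemma 2(a) a state sentence $W$ defines it.

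Take the annotations of Lemma 2(c). A union of closed sets is closed, so Condition 3 is valid. Item 4 makes $I_l\supset W$ valid, and the two equivalences give the rest. These choices are effective and do not use $I_l$ or $I_h$.

For the bisimulation variant, the modified Condition 3 is Item 4 with $W=Reach$. ∎

Completeness has a characterization of the same kind, entirely in the HL vocabulary.

**Corollary 1.** *Assume (F1)–(F3). One can compute an HL state sentence $\theta$, independent of $I_h$, such that $\mathcal G_h$ is a complete $m$-abstraction of $\mathcal G_l$ iff $I_h\supset\theta$ is valid.*

*Proof.* In Theorem 2, a choice of $\vec X$ satisfying $\mathcal D_l$ amounts to a choice of an initial LL state, hence of a number. As in the last proof, $Fwd(\gamma_{cmp})$ and $Back(\gamma_{cmp})$ are arithmetical properties of this state. The conjunct $Iso\land Back(\gamma_{cmp})$ implies that finitely many HL states are reachable. So in the conjunction of the two items, both inclusions may be replaced by the corresponding implications between the lasso formulas, by Lemma 3. The result is an arithmetical property of the base and the initial HL state. Apply Lemma 2(a). ∎

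Any theorem prover that uses valid axioms can certify soundness through Theorem 3. The converse is relative to validity, and no effective prover is complete for it: with $I_l=\top$, Condition 1 already includes first-order validity over finite structures. The computed annotations serve to prove necessity, and we do not claim that they are practical.

## 5 Lower Bounds

In this section, we drop (F1)–(F3) and show that second-order quantification cannot be avoided in Section 3.

Let $\mathcal L_0$ be the first-order LL language whose quantifiers range over data, executable situations and executable histories. It has arithmetic, transitive closure over tuples of data and situations, and counting over tuples of objects. Its atoms are state formulas at a situation, equalities, prefix relations, $s'=do(\alpha,s)$, and the following:

- $Do(\delta,s,s')$ and $Term(\delta,s,\top)$, for any Golog program $\delta$;
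- $R(s,s')$, which says that $s$ and $s'$ are reached by refining the same HL action sequence.

When both constraints are $\top$, the eight conditions of Cui et al. [2022] amount to $\mathcal D_l\models\theta$ for one sentence $\theta\in\mathcal L_0$ that does not depend on $I_l$. We show that no such sentence is correct.

The proof uses a family of trees. It is in the spirit of the game trees of Kolaitis [1991] and the lower bound for tree isomorphism of Etessami and Immerman [1995]. Fix $K\ge1$. Leaves have height $0$. Nodes of even height have type $0$ or $1$, and nodes of odd height have type $00$, $10$ or $11$.

- A node of type $ab$ has $K$ children of type $a$ and $K$ further children of type $b$.
- An inner node of type $1$ has $2K$ children of type $10$.
- An inner node of type $0$ has $K$ children of type $11$ and $K$ of type $00$.

Let $T_n^b$ be the tree of height $2n$ whose root has type $b$. Its vocabulary consists of the child relation $E$ and a predicate $Bad$ for the leaves of type $0$.

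**Lemma 4.** *For every first-order sentence $\theta$ over $\{E,Bad\}$ with transitive closure, counting and arithmetic, there are $K,n\ge1$ such that $T_n^0$ and $T_n^1$ agree on $\theta$.*

*Proof.* Take $K$ larger than the length of $\theta$. The *closure* of a tuple of nodes consists of the root, the entries and their ancestors. Let $\vec a$ and $\vec b$ each be a tuple in one of the two trees. Write $\vec a\approx_j\vec b$ if $\vec a\mapsto\vec b$ extends to an isomorphism of the closures that preserves the types of nodes of height at most $2j$.

*Claim A. If $\vec a\approx_{j+1}\vec b$, there is a bijection $g$ between the node sets such that $\vec a\,c\approx_j\vec b\,g(c)$ for all $c$.*

The *profile* of a node is its height together with the types, at heights at most $2j$, on its path to the root. Let $N(v,p)$ count the nodes of profile $p$ in the subtree of $v$. Corresponding nodes $v,v'$ of the two closures satisfy $N(v,p)=N(v',p)$. At heights up to $2j+2$, this holds because the isomorphism preserves types there. At greater heights, $N(v,p)$ depends only on the height of $v$. The reason is that every inner node has $2K$ children, and every node of height $2j+2$ has $2K^2$ grandchildren of each type.

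Now count the nodes of profile $p$ outside the closure whose lowest ancestor in the closure is $v$. Their number is $N(v,p)$, minus the contribution of $v$ itself, minus $N(w,p)$ for each child $w$ of $v$ in the closure. It is therefore the same for $v'$. Let $g$ match these classes and agree with the isomorphism on the closure. This proves Claim A.

For nodes of equal height, define $v\preceq_j v'$ as follows. At heights up to $2j$, it means that the types are equal. Above that, it means that each child of $v$ is $\preceq_j$ some child of $v'$. This relation depends only on heights and types, and it holds between equal types. From the definition of the trees we get, successively:

- at height $2j+1$, $11\preceq_j10$ and $00\preceq_j10$;
- at height $2j+2$, $0\preceq_j1$;
- at height $2j+3$, $10\preceq_j11$, $11\preceq_j10$ and $00\preceq_j10$;
- at height $2j+4$, $1\preceq_j0$ and $0\preceq_j1$.

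Hence any two nodes of the same height, at least $2j+4$, are related. Write $\vec a\trianglelefteq_j\vec b$ if $\vec a\mapsto\vec b$ extends to an isomorphism of the closures that sends each $v$ to a node $v'$ with $v\preceq_j v'$. Then $\approx_{j+2}$ implies $\trianglelefteq_j$, which implies $\approx_j$. All three relations pass to subtuples.

*Claim B. If $\vec a\trianglelefteq_j\vec b$ and $|\vec a|<K$, then for every $c$ there is $d$ with $\vec a\,c\trianglelefteq_j\vec b\,d$.*

If $c$ is in the closure, take its image. Otherwise, let $v$ be its lowest ancestor in the closure, and let $w$ be the child of $v$ toward $c$. The image of $v$ has at least $K$ children $w'$ with $w\preceq_j w'$, and fewer than $K$ of them lie in the closure of $\vec b$. Choose one outside the closure and continue downward by the definition of $\preceq_j$. This proves Claim B.

We now show by induction that each subformula and numeric subterm of $\theta$ has an index $j$, independent of $n$, with the following property. It takes the same value at $\approx_j$-related tuples whenever the numeric variables have the same values.

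Atoms about nodes have index $0$. Connectives, arithmetic and number quantifiers take the maximum of the indices involved. Quantifying or counting over $k$ objects raises the index by $k$, by $k$ applications of Claim A.

For a $TC$ formula, let $j$ be an index for its step formula and its numeric arguments. Let $\vec a\approx_{j+2}\vec b$ be values of its free object variables, including those in the endpoints. Suppose that $\vec c_0,\dots,\vec c_k$ is a witnessing path at $\vec a$. Let $\vec d_0$ be the starting point at $\vec b$, so that $\vec a\,\vec c_0\trianglelefteq_j\vec b\,\vec d_0$. Given $\vec a\,\vec c_i\trianglelefteq_j\vec b\,\vec d_i$, Claim B yields $\vec d_{i+1}$ with
$$\vec a\,\vec c_i\,\vec c_{i+1}\trianglelefteq_j\vec b\,\vec d_i\,\vec d_{i+1},$$
where numeric components are simply copied. Each pair $\vec d_i,\vec d_{i+1}$ satisfies the step formula. Equalities are preserved, so $\vec d_k$ is the endpoint at $\vec b$. Since $\approx_{j+2}$ is symmetric, $j+2$ is an index for the $TC$ formula.

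Finally, let $j$ be an index for $\theta$ and take $n>j$. The empty tuples of $T_n^0$ and $T_n^1$ are then $\approx_j$-related. ∎

**Theorem 4.** *There are an HL problem with one deterministic action, LL action axioms and a loop-free mapping $m$, with all goals and constraints $\top$, such that the following holds. For every sentence $\theta\in\mathcal L_0$, there is an $I_l$ describing a single finite instance for which "$\mathcal D_l\models\theta$" and "$\mathcal G_h$ is a sound $m$-abstraction of $\mathcal G_l$" have different truth values.*

*Proof.* The rigid predicates are $E$ and $Bad$. Both levels have a unary fluent $Level$, which every action replaces by the set of grandchildren of its members. The HL action $A(x)$ is possible iff some member of $Level$ has a grandchild, and $I_h=\top$.

The low level also has a fluent $At$ for the current node. Its action $go(y,z)$ is possible iff $\exists w.\,At(w)\land E(w,y)\land E(y,z)\land\neg Bad(z)$, and it moves to $z$. Let $m(Level)=Level$ and
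$$m(A(x))=\pi y,z.\,\big((\exists w.At(w)\land E(w,x))\supset y=x\big)?;\ go(y,z).$$
Let $I_l$ describe $T_n^b$ up to isomorphism, with $At$ and $Level$ true of the root only.

The current node always belongs to $Level$, and neither level has an infinite execution. So Items 1, 2, 3 and 5 of Theorem 1 hold. At an inner node of type $1$, every $A(x)$ can be answered by moving to a node of type $1$. At an inner node of type $0$, choose $x$ to be a child of type $00$. The low level must then move to a node of type $0$, and at height $2$ it cannot move at all. Hence Item 4 holds iff $b=1$.

On these instances, $\theta$ translates into a sentence about the tree, independently of $K$, $n$ and $b$. Executable situations correspond to the nodes of even depth that are not $Bad$. The fluents and the prefix order are definable with $TC$. So is $Do$, by induction on programs, and so is $R$, by a $TC$ over pairs. There are no executable histories, and $Term$ is always true. By Lemma 4, $\theta$ has the same truth value on a sound instance and on an unsound one. ∎

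This does not conflict with Theorem 3, since these instances have no numbering $\mu$ of their objects.

We finally classify the decision problems over arbitrary bases, under computable many-one reductions. A $\Pi^1_2$ sentence has the form $\forall X\exists Y.\theta$, where $X,Y\subseteq\mathbb N$ and $\theta$ is arithmetical. A $\Pi^2_1$ sentence has the form $\forall\mathcal X.\theta$, where $\mathcal X\subseteq\mathcal P(\mathbb N)$ and $\theta$ is a formula of second-order arithmetic. Sistla [1989] proved a related $\Pi^1_2$-completeness result for programs with nondeterministic specifications.

**Theorem 5.** *Consider problems with first-order trajectory constraints, which may quantify over histories.*

1. *When both constraints are $\top$, soundness is $\Pi^1_2$-complete.*
2. *In general, soundness is $\Pi^2_1$-complete.*
3. *Completeness, with or without constraints, is equivalent to validity in full second-order logic.*

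*All three lower bounds hold for a single HL action with a loop-free refinement.*

*Proof.* **Upper bounds.** The abstraction is unsound iff some item of Theorem 1 fails in some model. Item 4 fails iff $S_0$ is outside the greatest fixed point of the monotone operator $W\mapsto\{s:Ans(W,s)\}$. Rank situations by the stage at which the iteration of this operator removes them. We see that Item 4 fails iff there are a set $U\ni S_0$ and a well-founded relation $\prec$ with this property: each $s\in U$ has a possible HL outcome all of whose answers $s'$ satisfy $s'\in U$ and $s'\prec s$.

Add symbols for the witnesses of a failure. These are $U$ and $\prec$, or an infinite execution violating $Term$, or a sequence $\sigma$ with a sequence of situations realizing it at one level. The remaining requirements quantify only over data, actions, situations and $\omega$-sequences of these. Standardness of numbers and situations, $Do$, $TC$ and counting are expressed by countable disjunctions. So unsoundness is the satisfiability of a sentence of $L_{\omega_1\omega_1}$.

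A satisfiable sentence of this logic has a model of size at most $2^{\aleph_0}$ [Dickmann, 1975]. Code its elements and their sequences by reals. The existence of such a model is then a $\Sigma^2_1$ statement.

When both constraints are $\top$, only two sequence quantifiers remain, and both are universal. They say that $\prec$ has no infinite descending sequence, and that no sequence of situations realizes $\sigma$ at the other level. Take a countable substructure that is elementary for the $L_{\omega_1\omega}$ formulas involved, including $Do$. Both universal statements pass to it. Thus unsoundness says that some real codes a structure with a $\Pi^1_1$ property, which is a $\Sigma^1_2$ statement.

For completeness, Theorem 2 gives second-order entailments from finitely many axioms. Relativizing the sorts turns them into one validity question.

**Lower bounds.** Goals, constraints and initial sentences that are not mentioned are $\top$. There are no HL fluents.

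(1) By Kleene's normal form [Rogers, 1967], a $\Pi^1_2$ sentence can be effectively written as
$$\forall X\subseteq\mathbb N\ \exists f\in\mathbb N^{\mathbb N}\ \forall n\ge1.\ T(X{\restriction}n,f{\restriction}n),$$
with $T$ computable. Let $X$ be a rigid predicate. An LL numeric fluent codes a finite sequence, initially empty. The action $ext(k)$ appends $k$. It is possible iff the resulting sequence $\rho$ satisfies $T(X{\restriction}|\rho|,\rho)$. The HL action $A$ is deterministic and always possible, and $m(A)=\pi k.ext(k)$. Items 1–3 of Theorem 1 hold. Each of Items 4 and 5 holds in a model iff a suitable $f$ exists for its $X$. So the abstraction is sound iff the sentence is true.

(2) Given $\forall\mathcal X.\theta$, use rigid predicates $n\,\varepsilon\,x$ and $\mathcal X(x)$, so that an object $x$ represents the set $\{n:n\,\varepsilon\,x\}$. Let $I_l$ say that distinct objects represent distinct sets, and that $\neg\theta$ holds when its set quantifiers range over objects. Let $A\doteq\pi u.A_d(u)$ with $u$ numeric, and let $m(A)=tick$. All actions are always possible. Let $C_h(h)$ say that no object represents
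$$\{n: A_d(n+1)\text{ occurs in }h\}.$$
Every subset of $\mathbb N$ arises in this way from some history. Items 1–4 and $Gen_l(A^\omega)$ always hold. The formula $Gen_h(A^\omega)$ fails exactly when every subset of $\mathbb N$ is represented. A model of $I_l$ with that property exists iff $\forall\mathcal X.\theta$ is false.

(3) From any second-order sentence, one can compute a sentence $\exists\vec Y.\varphi(\vec P,\vec Y)$, with $\varphi$ first-order, that is valid iff the given one is [Hintikka, 1955; Montague, 1965]. Make $\vec P$ rigid, make $\vec Y$ the LL fluents, and let $I_l=\varphi$. Give each level one action that is never possible, and let $m$ map one to the other. The abstraction is complete iff every base has an initial state satisfying $\varphi$, that is, iff $\exists\vec Y.\varphi$ is valid. ∎

## 6 Conclusion

We gave exact characterizations of sound and complete abstractions for generalized planning with nondeterministic actions, loops and trajectory constraints. For finite instances and fairness-type constraints, we turned them into first-order conditions that remain necessary and sufficient, relative to validity with arithmetic. We also showed that conditions of the earlier kind cannot characterize soundness on unordered instances, and we classified the general decision problems. We have not implemented the conditions of Theorem 3. Finding small annotations and sets $W$ automatically is a natural next step.
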